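\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\spnewtheorem{assumption}{Assumption}[section]{\bfseries}{\rmfamily}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Sharp $\sqrt2$ Threshold for the Complexity of Local Solutions in Capped-$\ell_1$ Penalized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Threshold for Capped-$\ell_1$ Penalized Optimization}
\institute{}
\maketitle

\begin{abstract}
We study the cost of computing a local solution of a box-constrained problem with a convex Lipschitz loss and a capped-$\ell_1$ penalty. Let $\kappa$ be the Lipschitz constant of the loss divided by the slope of the penalty at zero. Recent accelerated methods for this problem require $\kappa<1$, which makes the penalty an exact relaxation of cardinality. We prove that tractability extends beyond this range and ends exactly at $\kappa=\sqrt2$. For $\kappa<\sqrt2$, a local minimizer in dimension $n$ that is no worse than a given point can be found by solving $O(n^2/(\sqrt2-\kappa))$ convex problems. At $\kappa=\sqrt2$, finding any lifted stationary point is PLS-complete for polyhedral losses, and every randomized first-order method needs $2^{\Omega(n)}$ oracle calls to reach an accuracy $2^{-O(n)}$. The threshold is also $\sqrt2$ for least absolute deviation regression. In addition, we give a restarted accelerated proximal alternating direction method of multipliers that converges to a lifted stationary point for every $\kappa$. Its fast Krasnosel'ski\u{\i}--Mann variant has an asymptotic $o(k^{-1})$ rate, and below the threshold its Halpern variant has an explicit $O(\varepsilon^{-1})$ iteration bound that counts all restarts.
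\end{abstract}

\keywords{capped-$\ell_1$ penalty \and lifted stationary point \and PLS-completeness \and oracle complexity \and proximal ADMM}
\subclass{90C26 \and 90C60 \and 68Q17 \and 65K05}

\section{Introduction}\label{sec:intro}

This paper concerns local solutions of the capped-$\ell_1$ penalized problem
\begin{equation}\label{model}
 \min_{x\in X}\;F(x):=f(Ax)+\lambda\sum_{i=1}^n\min\left\{\frac{|x_i|}{\nu},1\right\},
\end{equation}
where $A\in\R^{m\times n}$, $\lambda,\nu>0$, $X=\prod_{i=1}^n[l_i,u_i]$, and $f$ is convex and $L_f$-Lipschitz. The penalty is a standard continuous substitute for $\lambda\norm{x}_0$ \cite{Zhang2010,BianChen}. Global minimization with penalties of this kind is strongly NP-hard \cite{ChenEtAl}. Algorithms therefore aim at a local minimizer or at the weaker notion of a lifted stationary point \cite{PRA,BianChen}.

The theory of such algorithms depends on the dimensionless ratio
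\begin{equation}\label{kappa}
 \kappa:=\frac{\nu L_f\norm{A}}{\lambda}.
\end{equation}
Bian and Chen \cite{BianChen} showed that, for $\kappa<1$ and a suitable box, problem \eqref{model} has the same global minimizers as the cardinality penalized problem. They also gave a convergent smoothing proximal gradient method. Tao, Bian and Qu \cite{TaoBianQu} obtained an $O(k^{-1})$ rate with subsequential convergence. Tao, Wu and Bian \cite{TaoWuBian}, whose paper is our starting point, wrote $F$ as a minimum of convex branches and applied an accelerated proximal alternating direction method of multipliers (pADMM) \cite{SunEtAl} to one branch at a time. For $\kappa<1$ they proved that the branch changes finitely often, that the whole sequence converges, and that $O(k^{-1})$ or $o(k^{-1})$ rates hold on the final branch. A companion paper \cite{BianTaoWu} treats structured sparsity under a similar restriction.

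The condition $\kappa<1$ is restrictive. It prevents the loss from moving any coordinate away from zero, so the origin is a local minimizer whenever it is feasible, whatever the data. The classification experiments in \cite{TaoWuBian} start from the origin with a larger cap and reduce it gradually. This raises the question of how large the cap may be before local solutions become expensive to compute.

General results do not answer it. Solving one branch after another is the basis of polyhedral difference-of-convex programming \cite{PhamLeThi}, multi-stage convex relaxation \cite{Zhang2010}, and methods for sums of clipped convex functions \cite{Barratt,VanDessel}. The usual argument for finite termination counts the branches, and there are exponentially many. On the negative side, finding approximate stationary points of general smooth functions is complete for the local search class PLS \cite{Hollender}, and testing stationarity of piecewise affine functions is hard \cite{TianSo}. Those results allow nonconvexity far more general than a separable cap.

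The main difficulty is that the sufficient decrease $\lambda(1-\kappa)$ behind the restart rule of \cite{TaoWuBian} vanishes at $\kappa=1$. Beyond that value, a change of branch may gain arbitrarily little. We therefore look at two consecutive changes. To remove one coordinate and then insert another with almost no gain, the loss must balance the penalty in both coordinates at once. This takes a subgradient of norm about $\sqrt2\lambda/\nu$. Without such subgradients, every run of small gains is short. With them, exchanges of coordinates can simulate local search on the hypercube. Our contributions are as follows.
\begin{itemize}
\item For $\kappa<\sqrt2$, we show that $O(n^2/(\sqrt2-\kappa))$ branch changes suffice, independently of the data, the box and the accuracy. For polyhedral losses and fixed $\kappa<\sqrt2$, an exact local minimizer is computable in polynomial time (Theorems~\ref{thm:chain} and~\ref{thm:exact}).

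\item We give a restart rule under which the convergence of the iterates and the rates of \cite{TaoWuBian} hold for every $\kappa$ on bounded boxes. We also bound the total number of iterations over all epochs (Theorems~\ref{thm:conv} and~\ref{thm:global}).

\item We prove that the constant $\sqrt2$ is optimal. At $\kappa=\sqrt2$, finding any lifted stationary point is PLS-complete (Theorem~\ref{thm:pls}). For the least absolute deviation loss, this holds for every $\kappa>\sqrt2$ (Theorem~\ref{thm:lad}). In the oracle model, the cost jumps from polynomial to exponential at $\sqrt2$ without any complexity assumption (Corollary~\ref{cor:oracle} and Theorem~\ref{thm:oracle}).
\end{itemize}

Section~\ref{sec:prelim} introduces the branches and the pADMM map. Section~\ref{sec:upper} contains the algorithms and upper bounds, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} concludes.

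\section{Convex branches and the pADMM map}\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$, $(t)_+:=\max\{t,0\}$ and $\phi:=f\circ A$. The symbol $\norm{\cdot}$ denotes the Euclidean or spectral norm, $\mathbf 1$ the all-ones vector, $\delta_X$ the indicator function of $X$, and $f^*$ the conjugate of $f$. A \emph{polyhedral formula} is an expression built from rational affine functions by sums, maxima and positive rational multiples. The following assumptions hold throughout.

\begin{assumption}\label{ass1}
The function $f:\R^m\to\R$ is convex and $L_f$-Lipschitz with $L_f>0$, and $A\ne0$.
\end{assumption}

\begin{assumption}\label{ass2}
The box $X$ has finite diameter $D>0$. Each interval $[l_i,u_i]$ either contains $0$ or is disjoint from $[-\nu,\nu]$.
\end{assumption}

The condition on the intervals is implied by \cite[Assumption 2.2]{TaoWuBian}; boundedness is not required there. Replacing $x$ by $x/\nu$ and $F$ by $F/\lambda$ preserves $\kappa$, so \emph{from now on we take $\lambda=\nu=1$}. Then $\phi$ is $\kappa$-Lipschitz. Let $F_{\inf}:=\min_XF$.

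A \emph{branch} is a set $S\subseteq[n]$ that contains every $i$ with $0\notin[l_i,u_i]$. Its convex objective and optimal value are
\[
 F_S(x):=\phi(x)+|S|+\sum_{i\notin S}|x_i|,\qquad V(S):=\min_{x\in X}F_S(x).
\]
We have
\begin{equation}\label{Delta}
 \Delta_S(x):=F_S(x)-F(x)=\sum_{i\in S}(1-|x_i|)_++\sum_{i\notin S}(|x_i|-1)_+\ge0,
\end{equation}
so $V(S)\ge F_{\inf}$. For $x\in X$, the sets
\[
 S^-(x):=\{i:|x_i|>1\},\qquad S^+(x):=\{i:|x_i|\ge1\}
\]
are branches. We call $S$ \emph{active} at $x$ if $\Delta_S(x)=0$, that is, if $S^-(x)\subseteq S\subseteq S^+(x)$.

\begin{definition}\label{def:lifted}
Let $\varepsilon\ge0$. A point $x\in X$ is \emph{$\varepsilon$-lifted stationary} if some branch $S$ satisfies $\Delta_S(x)\le\varepsilon$ and $F_S(x)\le V(S)+\varepsilon$. For $\varepsilon=0$ it is called \emph{lifted stationary}.
\end{definition}

\begin{remark}\label{rem:local}
For $\varepsilon=0$ this is \cite[Definition 2.1]{BianChen}. That definition assigns to each coordinate an active label $d_i\in\{1,2,3\}$, and its inclusion is $0\in\partial(F_S+\delta_X)(x)$ with $S=\{i:d_i\ne1\}$. Near $x$, the function $F$ is the minimum of the convex functions $F_S$ active at $x$. Hence $x$ is a local minimizer if and only if it minimizes \emph{every} active branch over $X$. In particular, local minimizers are lifted stationary.
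\end{remark}

Given a branch $S$ and $x\in X$, we consider two updates: the removal $S^\downarrow(x):=S\cap S^-(x)$ and the insertion $S^\uparrow(x):=S\cup S^+(x)$. They satisfy
\begin{equation}\label{updown}
\begin{aligned}
 F_S(x)-F_{S^\downarrow(x)}(x)&=\sum_{i\in S}(1-|x_i|)_+,\\
 F_S(x)-F_{S^\uparrow(x)}(x)&=\sum_{i\notin S}(|x_i|-1)_+.
\end{aligned}
\end{equation}
Let $\mathcal N(S,x)$ be the update with the smaller value at $x$, with ties broken arbitrarily. By \eqref{Delta} and \eqref{updown},
\begin{equation}\label{half}
 V(\mathcal N(S,x))\le F_S(x)-\tfrac12\Delta_S(x).
\end{equation}

To solve a branch problem, we use the pADMM map of \cite{TaoWuBian}. Put $g_S(x):=\sum_{i\notin S}|x_i|+\delta_X(x)$, whose proximal map is a coordinatewise soft threshold followed by clipping, and set
\[
 \tau:=\frac{D}{2\kappa},\qquad \sigma:=\frac{2L_f^2}{\kappa D},\qquad
 \norm{(x,p)}_H^2:=\frac{\norm{x}^2}{\tau}+\frac{\norm{p}^2}{\sigma}.
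\]
Then $\sigma\tau\norm{A}^2=1$ and $D^2/\tau+4L_f^2/\sigma=4\kappa D$. For $w=(x,p)\in\R^n\times\R^m$, define $T_S(w):=(\bar x,\bar p)$ by
\begin{equation}\label{map}
 \xi=\prox_{\sigma f^*}(p+\sigma Ax),\quad
 \bar x=\prox_{\tau g_S}(x-\tau A^\top\xi),\quad
 \bar p=\xi+\sigma A(\bar x-x).
\end{equation}
We measure progress by the computable residual
\[
 \E_S(w):=\frac{D}{\tau}\norm{x-\bar x}+\frac{2L_f}{\sigma}\norm{p-\bar p}.
\]
Part (i) of the next lemma is from \cite{TaoWuBian}. We include its short proof because our branches and step sizes differ slightly.

\begin{lemma}\label{lem:map}
For every branch $S$, the following statements hold.
\begin{enumerate}
\item[(i)] $T_S$ is nonexpansive in $\norm{\cdot}_H$ and has a fixed point in $X\times\{p:\norm{p}\le L_f\}$.
\item[(ii)] In \eqref{map}, we have $\bar x\in X$, $\norm{\xi}\le L_f$ and
\begin{equation}\label{cert}
 F_S(\bar x)-V(S)\le\E_S(w)\le\sqrt{4\kappa D}\,\norm{w-T_S(w)}_H.
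\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar y:=Ax+(p-\xi)/\sigma$. The optimality conditions in \eqref{map} give
\begin{equation}\label{opt}
 \frac{x-\bar x}{\tau}-A^\top\xi\in\partial g_S(\bar x),\qquad
 \xi\in\partial f(\bar y),\qquad A\bar x-\bar y=\frac{\bar p-p}{\sigma}.
\end{equation}

(i) Take two inputs and mark differences of corresponding quantities by a dot. Put $a:=\dot x-\dot{\bar x}$ and $b:=\dot p-\dot\xi$. Monotonicity of the two subdifferentials in \eqref{opt} yields
$\rho:=\ip{\dot{\bar x}}{a}/\tau+\ip{\dot\xi}{b}/\sigma+\ip{\dot\xi}{Aa}\ge0$.
Since $\dot{\bar p}=\dot\xi-\sigma Aa$, expansion gives
\[
 \norm{(\dot x,\dot p)}_H^2-\norm{(\dot{\bar x},\dot{\bar p})}_H^2
 =2\rho+\frac{\norm{a}^2}{\tau}-\sigma\norm{Aa}^2+\frac{\norm{b}^2}{\sigma}\ge0.
\]
If $x$ minimizes $F_S$ over $X$, there is $p\in\partial f(Ax)$ with $-A^\top p\in\partial g_S(x)$. Then $(x,p)$ is a fixed point and $\norm{p}\le L_f$.

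(ii) By \eqref{opt}, $\bar x\in X$ and $\norm{\xi}\le L_f$. For any $z\in X$,
\begin{align*}
 F_S(\bar x)-F_S(z)
 &\le\ip{\tau^{-1}(x-\bar x)-A^\top\xi}{\bar x-z}+\ip{\xi}{\bar y-Az}+L_f\norm{A\bar x-\bar y}\\
 &\le\tau^{-1}D\norm{x-\bar x}+2L_f\norm{A\bar x-\bar y}=\E_S(w).
\end{align*}
The second inequality in \eqref{cert} follows from the Cauchy--Schwarz inequality.\qed
\end{proof}

For $\alpha\ge2$, we accelerate $T_S$ as in \cite{SunEtAl,TaoWuBian} by
\begin{equation}\label{accel}
 \bar w^k=T_S(w^k),\quad
 w^{k+1}=w^k+\frac{\alpha(\bar w^k-w^k)}{2(k+\alpha)}+\frac{k(\bar w^k-\bar w^{k-1})}{k+\alpha},
\end{equation}
where the last term is absent for $k=0$. For $\alpha=2$ this is the Halpern iteration $w^{k+1}=(w^0+(k+1)\bar w^k)/(k+2)$. For $\alpha>2$ it is the fast Krasnosel'ski\u{\i}--Mann iteration.

\begin{proposition}\label{prop:epoch}
Let $w^0=(x^0,p^0)$ with $x^0\in X$ and $\norm{p^0}\le L_f$. Then $w^k$ and $\bar w^k$ converge to a common limit. Moreover, $\E_S(w^k)\le8\kappa D/(k+1)$ if $\alpha=2$, and $\E_S(w^k)=o(k^{-1})$ if $\alpha>2$.
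\end{proposition}

\begin{proof}
We use the following facts about a nonexpansive map on a Euclidean space with a fixed point $w^*$. The Halpern iterates converge \cite[Theorem 2]{Wittmann} and satisfy $\norm{w^k-\bar w^k}\le2\norm{w^0-w^*}/(k+1)$ \cite[Theorem 2.1]{Lieder}. For $\alpha>2$, the iterates converge and $\norm{w^k-\bar w^k}=o(k^{-1})$ \cite[Theorems 3.4 and 3.5]{BotNguyen}. Apply these facts in the norm $\norm{\cdot}_H$. Lemma~\ref{lem:map}(i) provides $w^*$ with $\norm{w^0-w^*}_H^2\le4\kappa D$, and \eqref{cert} completes the proof.\qed
\end{proof}

\section{Restarted methods and complexity below the threshold}\label{sec:upper}

In this section, we first bound the number of branch changes and then apply the bound to exact and first-order methods. Whenever $\kappa<\sqrt2$, we write
\[
 \gamma:=2-\sqrt2\,\kappa\in(0,2).
\]

\subsection{The number of branch changes}

The next lemma is the source of the constant $\sqrt2$. It shows that all near-minimizers of a branch agree on the only index that can be large outside it.

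\begin{lemma}\label{lem:unique}
Let $S$ be a branch.
\begin{enumerate}
\item[(i)] For every $x\in X$ and every nonempty $J\subseteq[n]\setminus S$,
\[
 F_S(x)-V(S)\ge\bigl(|J|-\kappa\sqrt{|J|}\bigr)\min_{i\in J}|x_i|.
\]
\item[(ii)] Let $\kappa<\sqrt2$ and $X_S:=\{x\in X:F_S(x)\le V(S)+\gamma/8\}$. There is at most one index $i\notin S$ such that $|x_i|\ge1/2$ for some $x\in X_S$. When it exists, we denote it by $j(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Move each coordinate in $J$ toward zero by $t:=\min_{i\in J}|x_i|$. The new point lies in $X$, because the corresponding intervals contain zero. The penalty in $F_S$ falls by $|J|t$, while $\phi$ rises by at most $\kappa\sqrt{|J|}\,t$.

(ii) Let $i,j\notin S$ be distinct. By (i), every $z\in X_S$ satisfies $\min\{|z_i|,|z_j|\}\le1/8$. Suppose that $x,x'\in X_S$, $|x_i|\ge1/2$ and $|x'_j|\ge1/2$. Then $|x_j|\le1/8$ and $|x'_i|\le1/8$. The midpoint $z$ of $x$ and $x'$ belongs to the convex set $X_S$ and has $|z_i|,|z_j|\ge3/16$, a contradiction.\qed
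\end{proof}

\begin{definition}
Branches $S_0,\dots,S_R$ form a \emph{descent chain with tolerance $\delta$} if, for each $s<R$, there is $x^s\in X$ such that
\[
 F_{S_s}(x^s)\le V(S_s)+\delta,\quad
 S_{s+1}\in\{S_s^\downarrow(x^s),S_s^\uparrow(x^s)\},\quad
 V(S_{s+1})<V(S_s).
\]
\end{definition}

No lower bound on the individual decreases is assumed.

\begin{theorem}\label{thm:chain}
Let $\kappa<\sqrt2$. Every descent chain with tolerance $\gamma/16$ satisfies
\[
 R+1\le(2n+1)\left(1+\frac{16\,(V(S_0)-F_{\inf})}{\gamma}\right).
\]
In particular, $R+1\le102n^2/\gamma$ if $V(S_0)\le F_{\inf}+n+1$.
\end{theorem}

\begin{proof}
Call a step $S\to S'$ \emph{small} if $V(S)-V(S')\le\gamma/16$, and let $x$ be its associated point. For a small step, \eqref{updown} gives
\[
 V(S')\le F_{S'}(x)\le F_S(x)\le V(S)+\gamma/16\le V(S')+\gamma/8.
\]
Thus $x\in X_S\cap X_{S'}$ and $F_S(x)-F_{S'}(x)\le\gamma/8<1/4$. Also, $S'\ne S$.

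If the step is an insertion, every inserted index has $|x_i|\ge1$. Lemma~\ref{lem:unique}(ii) for $S$ gives $S'=S\cup\{j(S)\}$. If it is a removal, every removed index has $|x_i|>3/4$ by \eqref{updown}. Lemma~\ref{lem:unique}(ii) for $S'$ gives $S=S'\cup\{j(S')\}$.

Consequently, a small removal $S\to S'$ followed by a small insertion $S'\to S''$ would give $S''=S'\cup\{j(S')\}=S$. This contradicts the strict decrease of $V$. A run of consecutive small steps therefore consists of insertions followed by removals, and it visits at most $2n+1$ branches. At most $16(V(S_0)-F_{\inf})/\gamma$ steps are not small, which proves the first bound. The second follows from $2n+1\le3n$ and $1+16(n+1)/\gamma\le34n/\gamma$.\qed
\end{proof}

A suitable initial branch is always available. Since the penalty is nonnegative,
\begin{equation}\label{full}
 V([n])=\min_X\phi+n\le F_{\inf}+n.
\end{equation}

\begin{theorem}\label{thm:exact}
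Let $\kappa<\sqrt2$ and $x^0\in X$. A local minimizer $x^*$ of problem \eqref{model} with $F(x^*)\le F(x^0)$ can be found by solving at most $2+204n^2/\gamma$ branch problems. If the data are rational and $f$ is a polyhedral formula, the running time is polynomial in the input length and $1/\gamma$.
\end{theorem}

\begin{proof}
Let $S_0$ be whichever of $[n]$ and $S^+(x^0)$ has the smaller value $V$. Then $V(S_0)\le\min\{F(x^0),F_{\inf}+n\}$. Given a branch $S$ and a minimizer $x$ of it, solve the branches $S^\downarrow(x)$ and $S^\uparrow(x)$. Move to one with value below $V(S)$ if possible, and otherwise return $x$. Theorem~\ref{thm:chain} bounds the number of branches visited.

At termination, both updates $S'$ satisfy
\[
 V(S)\le V(S')\le F_{S'}(x)\le F_S(x)=V(S).
\]
Hence $x$ minimizes both, and $\Delta_S(x)=0$ by \eqref{Delta} and \eqref{updown}. It follows that $S^\downarrow(x)=S^-(x)$ and $S^\uparrow(x)=S^+(x)$. Lemma~\ref{lem:unique}(i) for $S^-(x)$ with $|J|=2$ shows that at most one coordinate has $|x_i|=1$. Thus there are no other active branches, and $x$ is a local minimizer by Remark~\ref{rem:local}. Moreover, $F(x)=V(S)\le F(x^0)$. For a polyhedral formula, each branch problem is a linear program of size polynomial in the input length.\qed
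\end{proof}

\begin{remark}
Theorem~\ref{thm:exact} does not come from hidden convexity. For arbitrarily small $\mu>0$, the loss $\mu\norm{x-2\cdot\mathbf 1}_1$ gives $2^n$ strict local minimizers on $[0,3]^n$. Nor does it use the property $|x_i^*|\notin(0,1)$, which holds for $\kappa<1$ \cite{BianChen}. For $\kappa>1$, the loss $\kappa|x-1/2|$ on $[-2,2]$ gives the single lifted stationary point $1/2$.
\end{remark}

\begin{corollary}\label{cor:oracle}
Let $\kappa<\sqrt2$ and $0<\varepsilon\le\gamma/4$. An $\varepsilon$-lifted stationary point can be found deterministically with $O(n^3\gamma^{-1}\log(2+nD/\varepsilon))$ evaluations of $\phi$ and of a subgradient.
\end{corollary}

\begin{proof}
Each $F_S$ varies by at most $(\kappa+\sqrt n)D$ on $X$. The center of gravity method therefore minimizes it to accuracy $\varepsilon/4$ with $O(n\log(2+nD/\varepsilon))$ evaluations \cite[Theorem 2.1]{Bubeck}. Start from $S=[n]$ and compute such a point $x$. Stop if $\Delta_S(x)\le\varepsilon$, and otherwise repeat with $\mathcal N(S,x)$. By \eqref{half}, the branches form a descent chain with tolerance $\gamma/16$. Now apply \eqref{full} and Theorem~\ref{thm:chain}.\qed
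\end{proof}

\subsection{Accelerated pADMM with certified restarts}

Algorithm~\ref{alg} has two phases, like the method of \cite{TaoWuBian}. Here Phase~I only brings the objective within $n+1$ of $F_{\inf}$. Phase~II restarts when the residual certifies that another branch has a smaller optimal value, however small the difference. Coordinates can both enter and leave the branch.

\begin{algorithm}[ht]
\caption{Accelerated pADMM with certified restarts}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} Choose $x^0\in X$ and $\alpha\ge2$. Set $\delta=\gamma/16$ if $\kappa<\sqrt2$, and $\delta=1$ otherwise.
\Statex \textbf{Phase I: Initial branch}
\State Run \eqref{accel} with $S=[n]$ from $(x^0,0)$ until $\E_{[n]}(w^k)\le1$.
\State Let $\hat x$ be whichever of $x^0$ and $\bar x^k$ has the smaller value of $F$.
\State Set $S=S^+(\hat x)$, $w^0=(\hat x,0)$ and $k=0$.
\Statex \textbf{Phase II: Certified restarts}
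\Loop
 \State Compute $\xi^k$ and $\bar w^k=(\bar x^k,\bar p^k)=T_S(w^k)$ by \eqref{map}.
 \State Set $\E^k=\E_S(w^k)$ and $\Delta^k=\Delta_S(\bar x^k)$.
 \If{$\E^k\le\delta$ and $\Delta^k>4\E^k$}
  \State Start a new epoch: $S\gets\mathcal N(S,\bar x^k)$, $w^0\gets(\bar x^k,\xi^k)$, $k\gets0$.
 \Else
  \State Compute $w^{k+1}$ by \eqref{accel} and set $k\gets k+1$.
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conv}
For every $\kappa>0$, Phase~I terminates and Phase~II restarts finitely often. In the final epoch, $x^k$ and $\bar x^k$ converge to a lifted stationary point $x^*$ whose objective value is at most that of the initial point. For all large $k$, the point $\bar x^k$ is $4\E^k$-lifted stationary and
\[
 |F(\bar x^k)-F(x^*)|\le4\E^k=
 \begin{cases}O(k^{-1}),&\alpha=2,\\ o(k^{-1}),&\alpha>2.\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:map}(ii), Proposition~\ref{prop:epoch} applies to Phase~I and to every epoch. Thus Phase~I terminates. By \eqref{cert} and \eqref{full}, the first branch $S_0$ of Phase~II satisfies
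\begin{equation}\label{start}
 V(S_0)\le F(\hat x)\le\min\{F(x^0),F_{\inf}+n+1\},
\end{equation}
where $x^0$ is the initial point. At a restart $S\to S'$, \eqref{half} and \eqref{cert} give
\begin{equation}\label{decrease}
 V(S')\le V(S)+\E^k-\Delta^k/2<V(S)-\Delta^k/4.
\end{equation}
Hence no branch is repeated, and there is a final epoch. Let $S$ be its branch.

In this epoch, $x^k$ and $\bar x^k$ have a common limit $x^*\in X$, and $\E^k\to0$ at the stated rate. Once $\E^k\le\delta$, the absence of a restart implies $\Delta^k\le4\E^k$. Together with \eqref{cert}, this shows that $\bar x^k$ is $4\E^k$-lifted stationary. Taking limits gives $F(x^*)=F_S(x^*)=V(S)\le V(S_0)$, so $x^*$ is lifted stationary. Finally,
\[
 F(\bar x^k)-F(x^*)=\bigl(F_S(\bar x^k)-V(S)\bigr)-\Delta^k\in[-4\E^k,\E^k].
\]
This completes the proof.\qed
\end{proof}

The next result also counts the iterations before the final epoch.

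\begin{theorem}\label{thm:global}
Let $\alpha=2$ and $0<\varepsilon\le4\delta$. Algorithm~\ref{alg} reaches an iterate with $\max\{\E^k,\Delta^k\}\le\varepsilon$, which is $\varepsilon$-lifted stationary, after at most
\[
 \lceil8\kappa D\rceil+K\left\lceil\frac{32\kappa D}{\varepsilon}\right\rceil
\]
evaluations of \eqref{map}. One may take $K=102n^2/\gamma$ if $\kappa<\sqrt2$, and $K=1+4(n+1)/\varepsilon$ for every $\kappa$.
\end{theorem}

\begin{proof}
Phase~I takes at most $\lceil8\kappa D\rceil$ evaluations by Proposition~\ref{prop:epoch}. After $\lceil32\kappa D/\varepsilon\rceil$ evaluations in one epoch, we have $\E^k\le\varepsilon/4\le\delta$. Then either $\Delta^k\le\varepsilon$ or a restart occurs. It remains to count the epochs up to the first successful iterate.

For $\kappa<\sqrt2$, the branches form a descent chain with tolerance $\gamma/16$ by \eqref{cert} and \eqref{decrease}, so Theorem~\ref{thm:chain} and \eqref{start} apply. For any $\kappa$, a restart at an unsuccessful iterate has $\Delta^k=\max\{\E^k,\Delta^k\}>\varepsilon$. By \eqref{start} and \eqref{decrease}, there are at most $4(n+1)/\varepsilon$ such restarts.\qed
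\end{proof}

\section{Hardness at and above the threshold}\label{sec:lower}

In this section, we encode local search on the hypercube in an instance with $A=I$ and $\kappa\le\sqrt2$. Each bit is stored in a pair of coordinates. It flips when the pair moves from about $(1,0)$ to about $(0,1)$ along a piece of the loss with slope close to $(-1,-1)$. Further pieces remove all stationary points that do not represent a bit string.

\subsection{Construction of the loss}

Let $N\ge2$ and $b:\{\pm1\}^N\to\mathbb Z$. Let $s^j$ denote $s$ with its $j$th sign reversed. We call $s$ a \emph{local minimum} of $b$ if $b(s)\le b(s^j)$ for all $j$. To remove ties, put
\[
 c(s):=4b(s)+\sum_{k=1}^Ns_k=a_j(s)+s_jh_j(s),
\]
where $a_j$ and $h_j$ do not depend on $s_j$. Then $s_jh_j(s)=2(b(s)-b(s^j))+s_j$ is an odd integer. If it is negative for every $j$, then $s$ is a local minimum of $b$.

Fix an integer $W\ge\max|c|$, so that $|a_j|,|h_j|\le W$. Fix $\eta\in(0,1/4]$ with $1/\eta$ an integer, and set
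\[
 M:=2N^2/\eta,\qquad \Lambda:=3MNW+3,\qquad \pi_j(s):=M\bigl(Ns_jh_j(s)+j\bigr).
\]
For each $s$, the priorities $\pi_1(s),\dots,\pi_N(s)$ are distinct multiples of $M$, and
\begin{equation}\label{priority}
 |\pi_j(s)|\le2MNW,\qquad \pi_j(s)>0\iff s_jh_j(s)>0.
\end{equation}

Let $n=2N$ and $X=[0,M]^n$. We group the coordinates into pairs $(x_k^+,x_k^-)$, identify the superscripts with $\pm1$, and write
\[
 t_k:=x_k^++x_k^-,\qquad v_k:=x_k^+-x_k^-,\qquad Zx:=(t_1,\dots,t_N,v_1,\dots,v_N).
\]
A point $x\in X$ \emph{encodes $s_k$} if $x_k^{s_k}\ge1/2$ and $x_k^{-s_k}=0$. We need polyhedral formulas $\psi_0,\dots,\psi_N$ on $\R^n$ with the following properties, where $j\in[N]$.
\begin{enumerate}
\item[(P1)] If $x$ encodes every $s_k$, then $\psi_0(x)=\Lambda c(s)+\max_k\{\pi_k(s)+t_k\}$.
\item[(P2)] If $x$ encodes $s_k$ for every $k\ne j$, then $\psi_j(x)=\Lambda a_j(s)+h_j(s)v_j$.
\item[(P3)] The function $\psi_j$ depends on pair $j$ only through $v_j$.
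\end{enumerate}

\begin{lemma}\label{lem:decode}
Such formulas exist for every $b$. If $b$ is a quadratic polynomial and $\eta$ is fixed, they can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Let $I\subseteq[N]$. For $\varsigma\in\{\pm1\}^I$, let $\ell_\varsigma$ be a polyhedral formula with $|\ell_\varsigma|\le C_0$ on $X$, where $C_0>0$. Consider
\begin{equation}\label{decoder}
 \max\Bigl\{-C_0,\ \max_{\varsigma}\Bigl[\ell_\varsigma(x)-5C_0\sum_{k\in I}x_k^{-\varsigma_k}\Bigr]\Bigr\}.
\end{equation}
On $X$, its values lie in $[-C_0,C_0]$, and the term indexed by $\varsigma$ is strictly below $-C_0$ if $x_k^{-\varsigma_k}\ge1/2$ for some $k\in I$. Hence \eqref{decoder} equals $\ell_\varsigma(x)$ whenever $x$ encodes $\varsigma_k$ for all $k\in I$.

For general $b$, apply \eqref{decoder} to the right-hand sides of (P1) and (P2), with $I=[N]$ and $I=[N]\setminus\{j\}$, respectively.

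For quadratic $b$, the expressions $\Lambda c(s)+\pi_k(s)$ and $\Lambda a_j(s)+h_j(s)v_j$ are multilinear polynomials of degree at most two in $s$. The second does not involve $s_j$, and its coefficients are affine in $v_j$. Apply \eqref{decoder} to each monomial, with $I$ the set of its at most two signs, and add the results. The second expression gives $\psi_j$. The first gives a formula $E_k$, and we take $\psi_0=\max_k\{E_k+t_k\}$.\qed
\end{proof}

Let $C$ be an integer bound on all $|\psi_j|$ over $X$. Define
\[
 \chi_k(x):=\max\Bigl\{-x_k^+,\,-x_k^-,\,\frac{x_k^--M}{2M}\Bigr\},\qquad
 \Psi_j:=\psi_j+4M(2C+1)\sum_{k\in[N]\setminus\{j\}}\chi_k
\]
for $k\in[N]$ and $j=0,\dots,N$. On $X$, the function $\chi_k$ vanishes if either coordinate of pair $k$ is zero. Let $Q\ge N$ be an integer that bounds every $|\Psi_j|$ on $X$ and every Lipschitz constant of $\Psi_j$ on $\R^n$. Set $\theta:=\eta/Q^2$ and
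\[
 P_0:=\theta\Psi_0,\qquad P_j:=(1-\theta/2)(1-t_j)+\theta\Psi_j\quad(j\in[N]).
\]
Finally, label the two-element subsets $\{i<k\}$ of $[N]$ by $r=1,\dots,\binom N2$, and put
\[
 R_r:=3(r+1)-x_i^+-\eta(t_i+t_k).
\]
The loss is
\begin{equation}\label{loss}
 \phi:=\max\Bigl\{\max_{0\le j\le N}P_j,\ \max_rR_r\Bigr\}.
\end{equation}
The piece $P_0$ pulls down the pair of highest priority, and $P_j$ flips bit $j$ if this lowers $c$. The terms $\chi_k$ rule out two large coordinates in one pair. The pieces $R_r$ rule out two small pairs.

Let $x(s,j,t)$ denote the point that encodes $s$ and has $t_j=t$ and $t_k=M$ for $k\ne j$.

\begin{lemma}\label{lem:loss}
The loss \eqref{loss} has the following properties.
\begin{enumerate}
\item[(i)] It is convex and $\sqrt{2-\theta}$-Lipschitz on $\R^n$.
\item[(ii)] $|\phi(x)-\phi(x')|\le(1+2\eta)\norm{Z(x-x')}_\infty$ for all $x,x'\in\R^n$.
\item[(iii)] On $X$, we have $|\theta\Psi_j|\le1/4$ and $P_j\le5/4$ for all $j$. Moreover, $P_k<P_0$ if $t_k\ge2$, and $R_r\le-1$ if one of its two pairs has sum at least $M$. In particular, $\phi=\max\{P_0,P_j\}$ if $t_k\ge M$ for all $k\in[N]\setminus\{j\}$.
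\item[(iv)] Let $j\in[N]$ and $|t-1|\le\theta$. At $x(s,j,t)$, we have $\phi=P_0$ if $s_jh_j(s)>0$, and $\phi=P_j$ if $s_jh_j(s)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All pieces are convex. For $j\ge1$, the function $\Psi_j$ is constant in the direction $\nabla t_j$, by (P3) and the omission of $\chi_j$. Its subgradients are therefore orthogonal to $\nabla t_j$. Hence each subgradient of $P_j$ has squared norm at most
\[
 2(1-\theta/2)^2+\theta^2Q^2=2-2\theta+\theta^2/2+\theta\eta\le2-\theta.
\]
Also, $P_0$ is $1/4$-Lipschitz and $\norm{\nabla R_r}^2=(1+\eta)^2+3\eta^2\le7/4\le2-\theta$.

(ii) Since $\norm{x}\le\sqrt N\norm{Zx}_\infty$ and $\theta Q\sqrt N\le\eta$, each $P_j$ is $(1+\eta)$-Lipschitz in the norm $\norm{Z\cdot}_\infty$. Since $x_i^+=(t_i+v_i)/2$, each $R_r$ is $(1+2\eta)$-Lipschitz in that norm.

(iii) The first two bounds follow from $\theta Q\le1/4$. If $t_k\ge2$, then $P_k\le-3/4+\theta/2<-1/4\le P_0$. If a pair of $R_r$ has sum at least $M$, then $R_r\le3\binom N2+3-2N^2\le-1$.

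(iv) At this point all $\chi_k$ vanish and $v_j=s_jt$. By (P1) and (P2),
\[
 \Psi_0-\Psi_j=(\Lambda-t)s_jh_j(s)+\max_k\{\pi_k(s)+t_k\}.
\]
The last term has absolute value at most $3MNW$, whereas $\Lambda-t\ge3MNW+1$ and $|h_j(s)|\ge1$. Thus $\Psi_0-\Psi_j$ has the sign of $s_jh_j(s)$ and absolute value at least $1$. Since $|(1-\theta/2)(1-t)|<\theta$, the difference $P_0-P_j$ has the same sign. Now use (iii).\qed
\end{proof}

The next proposition covers every lifted stationary point, with no restriction on its objective value.

\begin{proposition}\label{prop:decode}
Let $\hat x$ be a $(\theta^2/8)$-lifted stationary point for the loss \eqref{loss} on $X$. Then $v_k(\hat x)\ne0$ for all $k$, and $(\sign v_k(\hat x))_{k\in[N]}$ is a local minimum of $b$.
\end{proposition}

\begin{proof}
Let $S$ be a branch as in Definition~\ref{def:lifted}, and put $G(x):=\phi(x)+\sum_{a\notin S}x_a$. Obtain $x$ from $\hat x$ by raising to $1$ the coordinates in $S$ that are below $1$, and lowering to $1$ the coordinates outside $S$ that are above $1$. Then $\norm{x-\hat x}_1=\Delta_S(\hat x)\le\theta^2/8$. By Lemma~\ref{lem:loss}(i), $G(x)\le G(\hat x)+\sqrt2\,\theta^2/8$. Hence
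\begin{equation}\label{nearmin}
 x_a\ge1\ (a\in S),\qquad x_a\le1\ (a\notin S),\qquad G(x)<\min_XG+\theta^2/2.
\end{equation}
Call a pair \emph{empty}, \emph{single} or \emph{double} if $S$ contains zero, one or two of its coordinates. In each step below, we contradict \eqref{nearmin} by finding $x'\in X$ with $G(x')\le G(x)-\theta^2/2$.

\smallskip\noindent\emph{Step 1: at most one pair is empty.}
Otherwise, let $r$ be the largest label whose two pairs $i<k$ are both empty. Then
\[
 G(x)\ge R_r(x)+t_i+t_k\ge3(r+1)-\eta x_i^+\ge3(r+1)-\eta.
\]
Let $x'$ equal $M$ on $S$, equal $2$ in the coordinate $x_i^+$, and vanish elsewhere. Then $R_r(x')=3r+1-2\eta\ge7/2$. At $x'$, the pieces with smaller labels are at most $3r$. Those with larger labels involve a nonempty pair and are at most $-1$. All $P_j$ are at most $5/4$. Thus $G(x')=R_r(x')+2=3(r+1)-2\eta\le G(x)-\eta$, a contradiction.

Let $j$ be the index of the empty pair, with $j=0$ if there is none. Obtain $x^\circ$ from $x$ by setting to zero all coordinates outside $S$, except those of pair $j$. Put $\beta_0:=0$, and $\beta_j(x):=1-\theta/2+\theta t_j/2$ if $j\ge1$. Since $\phi\ge P_j$ and $\theta\Psi_j$ is $1/4$-Lipschitz,
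\begin{equation}\label{lower}
 G(x)\ge\beta_j(x)+\theta\Psi_j(x)+\norm{x-x^\circ}_1\ge\beta_j(x)+\theta\Psi_j(x^\circ).
\end{equation}

\smallskip\noindent\emph{Step 2: no pair is double.}
Suppose that one is. Let $x'$ equal $(M,1/2)$ on each double pair, equal $M$ on the other coordinates of $S$, and vanish outside $S$. On single pairs, $\chi_k(x^\circ)=\chi_k(x')=0$. On double pairs,
\[
 \chi_k(x^\circ)\ge\frac{1-M}{2M}=\chi_k(x')+\frac1{4M}.
\]
Hence $\Psi_j(x')\le\Psi_j(x^\circ)+2C-(2C+1)=\Psi_j(x^\circ)-1$. Lemma~\ref{lem:loss}(iii) gives $\phi(x')=P_j(x')$, because for $j\ge1$ we have $P_j(x')\ge3/4-\theta/2>P_0(x')$. Therefore $G(x')=\beta_j(x')+\theta\Psi_j(x')$. Since $\beta_j(x')\le\beta_j(x)$, \eqref{lower} yields $G(x')\le G(x)-\theta$, a contradiction.

Every pair $k\ne j$ is now single. Let $s_k$ be the sign of its coordinate in $S$. Then $x^\circ$ encodes $s_k$ for every $k\ne j$.

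\smallskip\noindent\emph{Step 3: no pair is empty.}
Suppose that $j\ge1$. The numbers $a:=a_j(s)$ and $h:=h_j(s)$ are already determined. Choose $s_j$ so that $s_jh=-|h|\le-1$. At $x$ we have $|v_j|\le\min\{t_j,1\}$, and so
\[
 t_j/2+hv_j\ge(1/2-|h|)|v_j|\ge1/2-|h|.
\]
By \eqref{lower} and (P2),
\[
 G(x)\ge1-\theta/2+\theta\bigl(\Lambda a+1/2-|h|\bigr).
\]
Take $x'=x(s,j,1+\theta)$. By Lemma~\ref{lem:loss}(iv),
\[
 G(x')=P_j(x')+1+\theta=1-\theta/2+\theta\bigl(\Lambda a+(1/2-|h|)(1+\theta)\bigr).
\]
Thus $G(x')\le G(x)-\theta^2/2$, a contradiction.

\smallskip\noindent\emph{Step 4: $s$ is a local minimum of $b$.}
Now $j=0$ and $x^\circ$ encodes $s$. Let $i$ maximize $\pi_i(s)$, and suppose that $\pi_i(s)>0$. By \eqref{lower}, (P1) and $t_i(x^\circ)\ge1$,
\[
 G(x)\ge\theta\bigl(\Lambda c(s)+\pi_i(s)+1\bigr).
\]
Take $x'=x(s,i,1-\theta)$. Since $\pi_k(s)+M\le\pi_i(s)$ for $k\ne i$, \eqref{priority} and Lemma~\ref{lem:loss}(iv) give
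\[
 G(x')=P_0(x')=\theta\bigl(\Lambda c(s)+\pi_i(s)+1-\theta\bigr)\le G(x)-\theta^2,
\]
a contradiction. Hence all priorities are nonpositive, and $s$ is a local minimum of $b$ by \eqref{priority}.

It remains to read $s$ from $\hat x$. We have $\min_XG\le G(x(s,1,M))\le1/4$ and $\phi\ge-1/4$ on $X$. By \eqref{nearmin}, $\sum_{a\notin S}x_a<1/2+\theta^2/2$. Therefore $s_kv_k(\hat x)\ge1-(1/2+\theta^2/2)-\theta^2/8>0$ for every $k$.\qed
\end{proof}

\subsection{PLS-completeness}

The class PLS \cite{JPY} consists of the search problems that reduce to finding a local optimum when an initial solution, the costs and an improving neighbor are computable in polynomial time. Finding a cut of an integer-weighted graph that cannot be enlarged by moving one vertex is PLS-complete \cite{SY}. In the next theorem, the input consists of rational data and a polyhedral formula for $f$. The bound on $\kappa$ is a promise on this input.

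\begin{theorem}\label{thm:pls}
Fix $\kappa_0>0$. For instances with $\kappa\le\kappa_0$, consider the problems of finding a lifted stationary point and of finding a local minimizer of \eqref{model}.
\begin{enumerate}
\item[(i)] If $\kappa_0<\sqrt2$, both problems are solvable in polynomial time.
\item[(ii)] If $\kappa_0\ge\sqrt2$, both problems are PLS-complete, even for $A=I$ and $X=[0,2n^2]^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:exact}. For (ii), Remark~\ref{rem:local} shows that it suffices to prove membership for local minimizers and hardness for lifted stationary points.

For membership, take the branches as solutions, $[n]$ as the initial solution, and $V$ as the cost. Its values are rationals of polynomial length, so they can be scaled and rounded to integers without changing their order. Given $S$, compute a minimizer $x$ by a fixed polynomial-time linear programming algorithm, and let $J:=\{i:|x_i|=1\}$. The neighbors of $S$ are $S^-(x)$ and, if $|J|\le\kappa_0^2$, all other branches active at $x$. There are at most $2^{\kappa_0^2}$ neighbors, and each neighbor $S'$ satisfies
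\[
 V(S')\le F_{S'}(x)=F(x)\le F_S(x)=V(S).
\]
If none is improving, then $x$ minimizes all of them. Lemma~\ref{lem:unique}(i) for $S^-(x)$ then gives $|J|\le\kappa^2$. Thus every active branch is a neighbor, and $x$ is a local minimizer.

For hardness, let $b(s)$ be minus the weight of the cut defined by $s$. This is a quadratic polynomial. Take $\eta=1/4$, so that $M=2n^2$. Valid bounds $W$, $C$ and $Q$ of polynomial length follow from the coefficients by the triangle inequality. By Lemma~\ref{lem:decode}, the formula \eqref{loss} is then computable in polynomial time. With $f=\phi$ and $A=I$, Lemma~\ref{lem:loss}(i) gives $\kappa\le\sqrt2$. By Proposition~\ref{prop:decode}, every lifted stationary point yields a locally optimal cut.\qed
\end{proof}

We next show that the threshold is the same for the least absolute deviation loss, which is used for sparse recovery in \cite{TaoWuBian}. This reduction uses some intervals that exclude zero, as Assumption~\ref{ass2} and \cite{TaoWuBian} permit. The corresponding coordinates act as unpenalized coefficients.

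\begin{theorem}\label{thm:lad}
Fix $\kappa_0>\sqrt2$. Both problems in Theorem~\ref{thm:pls} are PLS-complete for $f(y)=\norm{y-d}_1/m$, with $L_f=1/\sqrt m$ and $\kappa\le\kappa_0$.
\end{theorem}

\begin{proof}
Only hardness needs proof. Fix $\eta$ with $\sqrt2(1+2\eta)\sqrt{1+\eta}+\eta\le\kappa_0$, and build $\phi$ from a weighted graph as above.

First, we express $\phi$ through absolute values. View its formula in a variable $x'$ as a tree, with all scalar factors moved to the leaves, and give each node $a$ a variable $z_a$. Introduce the affine residual $\ell(x')-z_a$ for a leaf with function $\ell$. For a sum node with children $a'$, introduce $\sum_{a'}z_{a'}-z_a$. For a maximum node, introduce $z_{a'}-z_a$ for each child $a'$. With $\omega=(x',z)$, let
\[
 \Theta(\omega):=z_{\rm root}+\sum_{\rho}(\rho(\omega))_+,
\]
where $\rho$ ranges over the residuals. By induction, the value of node $a$ is at most $z_a$ plus the positive parts of the residuals in its subtree. Hence $\Theta(\omega)\ge\phi(x')$, with equality when $z$ lists the node values.

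Choose a cube $\Omega=[-C_1,C_1]^{n'}$ that contains these exact points $(x',z)$ for all $x'\in X$. On $\Omega$, the function $\Theta$ is, up to a constant, a sum of $m'$ absolute values of affine functions, with $m'$ polynomially bounded. Indeed, $(\rho)_+=(|\rho|+\rho)/2$, and the remaining affine part becomes nonnegative on $\Omega$ after a constant is added.

Next, we couple $x'$ to $x$ with little increase in $\kappa$. Let $q$ be the least power of two with $q\ge\max\{2N,m'/\eta\}$. Let $U$ consist of $2N$ columns of the Sylvester--Hadamard matrix of order $q$. Its entries are $\pm1$ and $U^\top U=qI$, so $\norm{w}_\infty\le\norm{Uw}_1/q$ for all $w$. Define
\[
 \tilde\phi(x,\omega):=\frac{1+2\eta}{q}\norm{UZ(x-x')}_1+\Theta(\omega).
\]
Lemma~\ref{lem:loss}(ii) gives $\tilde\phi(x,\omega)\ge\phi(x)$. Equality holds at $x'=x$ with the exact node values, so
\begin{equation}\label{partial}
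 \min_{\omega\in\Omega}\tilde\phi(x,\omega)=\phi(x),\qquad x\in X.
\end{equation}

Substitute $\omega=\mu(y-2\cdot\mathbf 1)-C_1\mathbf 1$ with $y\in Y:=[2,2+2C_1/\mu]^{n'}$. Up to a constant, $\tilde\phi$ becomes $\norm{A_1x+\mu A_2y-\hat d}_1$, with $m=q+m'\le(1+\eta)q$ rows. Here $\norm{A_1}=(1+2\eta)\sqrt{2/q}$, and $A_2$ does not depend on $\mu$. Choose a rational $\mu>0$ of polynomial length with $\mu\sqrt m\norm{A_2}\le\eta$. For $A:=m[A_1,\ \mu A_2]$ and $d:=m\hat d$, we obtain
\[
 \kappa=\norm{A}/\sqrt m\le\sqrt2(1+2\eta)\sqrt{1+\eta}+\eta\le\kappa_0.
\]

Let $(x,y)$ be lifted stationary for this instance on $X\times Y$. It minimizes an active branch, and that branch contains all coordinates of $y$. By \eqref{partial}, $x$ minimizes the corresponding active branch for $\phi$. Proposition~\ref{prop:decode} yields a locally optimal cut.\qed
\end{proof}

\subsection{An unconditional oracle lower bound}

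We use the following result of Aaronson \cite{Aaronson}, which sharpens one of Aldous \cite{Aldous}. A randomized algorithm that finds a local minimum of every $b:\{\pm1\}^N\to\mathbb Z$ with probability at least $2/3$ needs $\Omega(2^{N/2}/N^2)$ evaluations of $b$. This holds even if the values of $b$ are nonnegative and bounded by $O(2^N)$.

\begin{theorem}\label{thm:oracle}
For each even $n\ge4$, there is $\varepsilon_n\ge2^{-O(n)}$ with the following property. Let $X=[0,2n^2]^n$, and let an oracle return $\phi(x)$ and the whole set $\partial\phi(x)$ at any $x\in X$. Suppose that a randomized algorithm finds an $\varepsilon_n$-lifted stationary point with probability at least $2/3$ for every convex $\sqrt2$-Lipschitz loss $\phi$. Then it makes $\Omega(2^{n/4}/n^3)$ oracle calls in the worst case.
\end{theorem}

\begin{proof}
Let $N=n/2$ and $\eta=1/4$, and fix $W=O(2^N)$ valid for all functions $b$ in the result just quoted. Use the general construction of Lemma~\ref{lem:decode} with $C=C_0=2\Lambda W$. The bound $Q=2^{O(N)}$ can be chosen from $N$ and $W$ alone. Set $\varepsilon_n:=\theta^2/8$. We show that $2N$ evaluations of $b$ determine $\phi$ in a neighborhood of any $x\in X$.

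If two pairs have sums at most $2$, their piece satisfies $R_r(x)\ge6-2-4\eta=3$. This exceeds every $P_j(x)$. Near $x$, we then have $\phi=\max_rR_r$, which does not depend on $b$.

Otherwise, there is $j\in[N]$ with $t_k>2$ for all $k\ne j$. By Lemma~\ref{lem:loss}(iii), only $P_0$, $P_j$ and the pieces $R_r$ matter near $x$. For each $k\ne j$, at most one sign $\varsigma_k$ satisfies $x_k^{-\varsigma_k}<1/2$. Hence, in the formulas \eqref{decoder} for $\psi_0$ and $\psi_j$, all terms are strictly below $-C_0$ except those coming from at most two sign vectors $s$ and $s^j$. These vectors can be read from $x$. Their terms are determined by the values of $b$ at $s$, $s^j$ and their neighbors, which are $2N$ points in total.

An algorithm making $T$ oracle calls can thus be simulated with $2NT$ evaluations of $b$. By Proposition~\ref{prop:decode}, it finds a local minimum of $b$. Hence $2NT=\Omega(2^{N/2}/N^2)$.\qed
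\end{proof}

\begin{remark}
For the same boxes and accuracies, Corollary~\ref{cor:oracle} needs only $O(n^4)$ calls at any fixed $\kappa<\sqrt2$. Moreover, the hard instances have $\kappa=\sqrt{2-\theta}$, so that $\gamma\ge\theta/2=2^{-O(n)}$. The factor $1/\gamma$ in Corollary~\ref{cor:oracle} therefore cannot be replaced by a power of $\log(1/\gamma)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The known condition for exactness of the capped-$\ell_1$ relaxation is $\nu L_f\norm{A}<\lambda$. We have shown that local solutions remain tractable in the larger range $\nu L_f\norm{A}<\sqrt2\,\lambda$, and that the constant $\sqrt2$ is optimal. Below it, a small removal cannot be followed by a small insertion, which limits the number of branch changes. At it, exchanges within pairs of coordinates simulate local search, giving PLS-completeness and an exponential oracle bound. Accelerated pADMM with certified restarts converges with the same asymptotic rates on both sides of the threshold, so rates on the final branch alone do not reveal the difficulty of the problem. Our lower bounds concern exact or highly accurate solutions, and the optimal dependence on a moderate accuracy for $\kappa\ge\sqrt2$ remains open.

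\end{document}
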